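# Semicoercive variational hemivariational inequalities: energy conditions without symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semicoercive variational hemivariational inequalities with a Lipschitz superpotential and a bilinear form, not necessarily symmetric, whose symmetric part has a kernel of finite dimension $d$. The existence theorem of Goeleven and Théra imposes a recession condition on the Clarke derivative in every direction of the kernel. We show that in *regular* directions a weaker condition on the energy can be used instead. For example, the nonconstant elements of a kernel of affine functions in a Sobolev space are regular. A solution exists for every load satisfying the new conditions if $d\le2$, and for almost every such load if $d\ge3$. Exceptional loads do occur for $d=3$, and regularity cannot be omitted even for $d=1$.

**Keywords:** variational hemivariational inequalities, recession function, Landesman–Lazer condition, topological degree.

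## 1. Introduction

A structure that can move rigidly is in equilibrium only under suitable loads. For nonconvex and nonsmooth laws, Goeleven and Théra [12] obtained a sufficient condition on the load from the behaviour at infinity of the Clarke derivative. Recession methods have since been extended to pseudomonotone operators and to more general growth conditions, see for instance [15, 17, 18, 20]. To our knowledge, these extensions still test the derivative of the superpotential in the radial direction.

For symmetric problems one can use the energy instead, by minimization or critical point theory [1, 3, 9, 11, 22]. For nonsymmetric problems this fails in general, as Ortega's example for the damped pendulum shows [19]. In this paper we keep the linear operator and the Lipschitz superpotential of [12], and ask when an energy condition is sufficient without symmetry.

Let $\Omega\subset\mathbb R^\nu$ be a bounded open set with Lipschitz boundary. Let $V$ be a real separable Hilbert space, with scalar product $(\cdot,\cdot)$, densely and compactly embedded in $L^2(\Omega)$. Given a continuous bilinear form $a(u,v)=\langle Au,v\rangle$, put $N=\operatorname{Ker}(A+A^*)$. Let $P$ be the orthogonal projection onto $N$, and $Q=I-P$. For $g\in V^*$, let $g_N\in N$ represent the restriction of $g$ to $N$. Our standing assumptions are those of [12], with the coercive case $N=\{0\}$ left aside:

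$(\mathcal H_1)$ $a(u,u)\ge c_0\|Qu\|^2$ for all $u\in V$, with $c_0>0$;

$(\mathcal H_2)$ $1\le d:=\dim N<\infty$;

$(\mathcal H_3)$ $\Phi:V\to(-\infty,+\infty]$ is convex and lower semicontinuous, and $\Phi(0)=0$;

$(\mathcal H_4)$ $j:\mathbb R\to\mathbb R$ is $L$-Lipschitz, normalized by $j(0)=0$.

We write $j^o$ and $\partial j$ for the Clarke derivative and gradient [7], and set $J(u)=\int_\Omega j(u)$. Given a load $f\in V^*$, Problem $(\mathcal P)$ is to find $u\in\operatorname{Dom}\Phi$ such that
$$a(u,v-u)+\int_\Omega j^o(u,v-u)+\Phi(v)-\Phi(u)\ge\langle f,v-u\rangle,\qquad\forall v\in V.$$
Theorem 1 of [12] gives a solution if
$$\{J^o\}_\infty(w)+\Phi_\infty(w)>\langle f,w\rangle,\qquad\forall w\in N\setminus\{0\},\tag{1}$$
where
$$\{J^o\}_\infty(w)=\liminf_{t\to\infty,\ v\to w}\int_\Omega-j^o(tv,-v),\qquad \Phi_\infty(w)=\sup_{t>0}\frac{\Phi(tw)}t .$$
The function $\{J^o\}_\infty$ is finite, lower semicontinuous and positively homogeneous.

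We weaken (1) in two ways. First, we replace $\Phi_\infty$ by the lower semicontinuous sublinear function
$$\sigma(w)=\Phi_\infty(w)+\sup_{v\in\operatorname{Dom}\Phi}a(v,w)\ \ge\ \Phi_\infty(w),\qquad w\in N.$$
This step adapts known ideas on ranges and recession operators of monotone maps [2, 5]. The second and main step is to pass from the derivative to the energy in the following directions.

**Definition 1.** Suppose that $V$ is continuously embedded in $W^{1,1}(\Omega)$. An element $w\in N\setminus\{0\}$ is *regular* in either of two cases:

- $d=1$, and $\nabla w\ne0$ a.e. on $\{w\neq0\}$;
- $d\ge2$, $N\subset W^{2,\infty}(\Omega)$, and there is $C$ such that $\int_\Omega\varphi^2/|\nabla v|^2\le C\|\varphi\|^2$ for all $\varphi\in N$ and all $v\in N$ near $w$ (with $0/0=0$).

The regular elements form an open cone $\mathcal R\subset N$. If $V$ is not embedded in $W^{1,1}(\Omega)$, we put $\mathcal R=\emptyset$.

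For beams and plates, $V\subset H^2(\Omega)$ and $N$ consists of affine functions, so every nonconstant element of $N$ is regular.

**Definition 2.** We denote by $\mathcal D$ the set of $p\in N$ such that

$(\mathcal A_1)$ $\{J^o\}_\infty(w)+\sigma(w)>(p,w)$ for every nonzero $w\in N\setminus\mathcal R$;

$(\mathcal A_2)$ for some bounded open neighbourhood $G$ of $0$ in $N$,
$$\limsup_{t\to\infty}\ \min_{w\in\partial G}\Big[\frac{J(tw)}t+\sigma(w)-(p,w)\Big]>0 .$$

By compactness and lower semicontinuity, $\mathcal D$ is open. We shall prove that $(\mathcal P)$ is solvable whenever $f_N\in\mathcal D$ if $d\le2$, and for $f_N$ outside a null subset of $\mathcal D$ in general. The loads satisfying (1) are never exceptional. Section 4 shows that neither the restriction on $d$ nor $(\mathcal A_1)$ can be dropped.

We need three lemmas. Recall the chain rule [16]: if $g$ is Lipschitz and $u\in W^{1,1}(\Omega)$, then $g'(u)$ exists a.e. on $\{\nabla u\ne0\}$ and $\nabla(g\circ u)=g'(u)\nabla u$, the product being $0$ where $\nabla u=0$.

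The set $\mathcal K=\{\xi\in L^\infty(\Omega):|\xi|\le L\}$ is convex and compact in $V^*$, and convergence in $\mathcal K$ is weak* convergence in $L^\infty$. For $u\in V$, let $\mathcal S(u)$ be the set of $\xi\in\mathcal K$ such that $\xi\in\partial j(u)$ a.e. and, if $\mathcal R\ne\emptyset$, also $\xi\nabla u=\nabla(j\circ u)$.

**Lemma 1.** *The map $\mathcal S$ has nonempty convex values and a closed graph in $V\times\mathcal K$.*

**Proof.** If $\beta$ is a Borel selection of $\partial j$ equal to $j'$ wherever $j'$ exists, then $\beta(u)\in\mathcal S(u)$. Convexity is clear. The inclusion $\xi\in\partial j(u)$ means that $\pm\int_E\xi\le\int_Ej^o(u,\pm1)$ for all measurable $E$. This passes to the limit by Fatou's lemma and the upper semicontinuity of $j^o$. The identity $\xi\nabla u=\nabla(j\circ u)$ passes to the limit in distributions. □

Part (ii) of the next lemma is an averaging argument of Riemann–Lebesgue type, of the kind used at resonance in [8, 21].

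**Lemma 2.** *Let $g,g_n$ be $L$-Lipschitz functions vanishing at $0$, with $g_n\to g$ locally uniformly. Put $I_g(w)=\int_\Omega g(w)$ for $w\in N$.*

*(i) $I_g$ is $C^1$ on $\mathcal R$. If $d\ge2$, its gradient is locally Lipschitz there.*

*(ii) If $v_n\to w\in\mathcal R$ in $V$, $\xi_n\to\xi$ in $\mathcal K$ and $\xi_n\nabla v_n=\nabla(g_n\circ v_n)$, then $\xi_N=\nabla I_g(w)$.*

**Proof.** Let $w\in\mathcal R$. Every $\varphi\in N$ vanishes a.e. on $\{\nabla w=0\}$. By dominated convergence, the Lipschitz function $I_g$ is differentiable at $w$, with
$$(\nabla I_g(w),\varphi)=\int_{\{\nabla w\ne0\}}g'(w)\varphi.$$
In (ii) we have $g_n(v_n)\to g(w)$ in $L^1$, hence $\xi\nabla w=\nabla(g\circ w)$. So $\xi=g'(w)$ a.e. on $\{\nabla w\neq0\}$, which proves (ii). Taking $g_n=g$ and $v_n\in\mathcal R$ shows that $\nabla I_g$ is continuous.

Let $d\ge2$, and suppose first that $g$ is smooth. For $v\in N$ near $w$ and $\varphi\in N$, put $Z=\varphi^2\nabla v/(|\nabla v|^2+\varepsilon)$. All norms on $N$ are equivalent, so
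$$|Z|+|DZ|\le C\big(\|\varphi\|^2+\varphi^2/|\nabla v|^2\big)$$
with $C$ independent of $\varepsilon$. Integration by parts and the trace inequality give
$$\Big|\int_\Omega g''(v)\varphi^2\frac{|\nabla v|^2}{|\nabla v|^2+\varepsilon}\Big|=\Big|\int_\Omega\nabla(g'(v))\cdot Z\Big|\le CL\|Z\|_{W^{1,1}}\le C'L\|\varphi\|^2 .$$
Letting $\varepsilon\to0$ bounds the Hessian of $I_g$ by $C'L$ on a fixed ball around $w$. The general case follows by mollifying $g$. □

By Ascoli's theorem, every sequence tending to $+\infty$ has a subsequence $(t_n)$ such that
$$j(t_ns)/t_n\to\bar j(s)\quad\text{locally uniformly.}\tag{2}$$
Given such a sequence, put $\bar J=I_{\bar j}$. Then $J(t_nw)/t_n\to\bar J(w)$ locally uniformly on $N$. With $C_0=L\max\{\|w\|_{L^1}:w\in N,\ \|w\|=1\}$, define
$$\Gamma(w)=\begin{cases}\{\nabla\bar J(w)\},&w\in\mathcal R,\\ \{\eta\in N:\|\eta\|\le C_0,\ (\eta,w)\ge\{J^o\}_\infty(w)\},&w\in N\setminus\mathcal R.\end{cases}$$

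**Lemma 3.** *(i) For $w\in N$ and $\eta\in\Gamma(w)$, both $\bar J(w)$ and $(\eta,w)$ are at least $\{J^o\}_\infty(w)$.*

*(ii) $\Gamma$ is bounded, has convex values and a closed graph, and contains the Clarke gradient $\partial\bar J$.*

*(iii) If, along a subsequence, $u_n/t_n\to w\in N$ in $V$, $\xi_n\in\mathcal S(u_n)$ and $\xi_n\to\xi$, then $\xi_N\in\Gamma(w)$.*

**Proof.** For $0\le r<s$ we have
$$J(st_nw)-J(rt_nw)\ge\int_{rt_n}^{st_n}\int_\Omega-j^o(tw,-w)\,dx\,dt .$$
Hence $\bar J(sw)-\bar J(rw)\ge(s-r)\{J^o\}_\infty(w)$, and (i) follows. Since $\bar J$ is $C_0$-Lipschitz, this also shows that $\nabla\bar J(w)\in\Gamma(w)$ at every point of differentiability.

The graph is closed by (i), Lemma 2(i) and the lower semicontinuity of $\{J^o\}_\infty$. The Clarke gradient is the convex hull of limits of gradients, so (ii) holds.

For $w\in\mathcal R$, (iii) is Lemma 2(ii). Otherwise it follows from $\xi_nv_n\ge-j^o(t_nv_n,-v_n)$, where $v_n=u_n/t_n$. □

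## 2. A necessary condition for solvability

Set
$$\beta_+=\liminf_{s\to+\infty}\min\partial j(s),\qquad\beta_-=\limsup_{s\to-\infty}\max\partial j(s).$$
Fatou's lemma gives
$$\{J^o\}_\infty(w)\ge\int_\Omega(\beta_+w^+-\beta_-w^-).\tag{3}$$
The following variant of the necessary conditions of [12] holds on all of $N$, and explains the choice of $\sigma$.

**Proposition 1.** *Suppose that $\partial j(s)\subset[\beta_-,\beta_+]$ for all $s$. If $(\mathcal P)$ has a solution, then*
$$\langle f,w\rangle\le\int_\Omega(\beta_+w^+-\beta_-w^-)+\sigma(w),\qquad\forall w\in N.\tag{4}$$

**Proof.** For $u\in\operatorname{Dom}\Phi$ and $w\in N$, we have $\Phi(u+w)-\Phi(u)\le\Phi_\infty(w)$, and therefore
$$a(u,w)+\Phi(u+w)-\Phi(u)\le\sigma(w).\tag{5}$$
Take $v=u+w$ in $(\mathcal P)$ and use $j^o(u,w)\le\beta_+w^+-\beta_-w^-$. □

**Remark 1.** For these laws, (3) and Theorem 1(i) below show that the interior of the set of solvable loads is given exactly by strict inequality in (4) for all $w\ne0$. This is false with $\Phi_\infty$ in place of $\sigma$: take $j=0$, $\Phi=0$ and $A$ invertible with $N\ne\{0\}$.

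## 3. Sufficient conditions for solvability

**Theorem 1.** *Let $(\mathcal H_1)$–$(\mathcal H_4)$ hold.*

*(i) If $\{J^o\}_\infty(w)+\sigma(w)>\langle f,w\rangle$ for all $w\in N\setminus\{0\}$, in particular if (1) holds, then $f_N\in\mathcal D$ and $(\mathcal P)$ has a solution.*

*(ii) If $d\le2$, then $(\mathcal P)$ has a solution for every $f\in V^*$ with $f_N\in\mathcal D$.*

*(iii) For any $d$, there is a relatively closed set $\mathcal E\subset\mathcal D$, of Lebesgue measure zero in $N$, such that $(\mathcal P)$ has a solution for every $f\in V^*$ with $f_N\in\mathcal D\setminus\mathcal E$.*

**Proof.** The idea is that after rescaling by $t_n$ the problem converges to a gradient problem on $N$, whose degree we can compute.

For $\mu>0$ let
$$\sigma_\mu(y)=\min_{w\in N}\Big[\sigma(w)+\frac{\|y-w\|^2}{2\mu}\Big]$$
be the Moreau envelope, and let $\pi_\mu y$ be the minimizer. Recall that $\sigma_\mu$ is convex and increases to $\sigma$ as $\mu\downarrow0$. Its gradient $\nabla\sigma_\mu(y)=(y-\pi_\mu y)/\mu$ is $1/\mu$-Lipschitz, and $w=\pi_\mu y$ if and only if $(y-w)/\mu\in\partial\sigma(w)$. Given a sequence as in (2), put
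$$\Lambda_\mu(y)=\nabla\sigma_\mu(y)+\Gamma(\pi_\mu y).$$

Call $p\in N$ *good* if there are such a sequence, a number $\mu>0$, a bounded open set $U\subset N$ and a continuous map $T:\overline U\to N$ such that $\deg(T,U,0)\neq0$ and
$$0\notin\theta(\Lambda_\mu(y)-p)+(1-\theta)T(y),\qquad\forall y\in\partial U,\ \theta\in[0,1].\tag{6}$$
By Lemma 3(ii), the good points form an open set.

*Part 1. If $p=f_N$ is good, then $(\mathcal P)$ has a solution.*

For $t>0$, $y\in N$ and $\xi\in V^*$, consider the problem of finding $u\in\operatorname{Dom}\Phi$ such that
$$a(u,v-u)+\Phi(v)-\Phi(u)\ge\langle g,v-u\rangle,\qquad\forall v\in V,\tag{7}$$
where
$$\langle g,v\rangle=\mu^{-1}(y-Pu/t,v)+\langle f-\xi,Qv\rangle .$$
The form $a(u,v)+(Pu,v)/(\mu t)$ is coercive. Hence (7) has a unique solution $u_t(y,\xi)$, which is Lipschitz in $(y,\xi)$. Set
$$X_t(y,\xi)=\mu^{-1}\big(y-Pu_t(y,\xi)/t\big)+\xi_N-p .$$
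If $X_t(y,\xi)=0$, then $g=f-\xi$. If moreover $\xi\in\mathcal S(u_t(y,\xi))$, then $u_t(y,\xi)$ solves $(\mathcal P)$.

We claim that
$$t_n\to\infty,\quad y_n\to y,\quad\xi_n\in\mathcal K\quad\Longrightarrow\quad u_{t_n}(y_n,\xi_n)/t_n\to\pi_\mu y\ \text{ in }V.\tag{8}$$
Write $u_n,g_n$ for the corresponding $u,g$. Since $\Phi$ has a continuous affine minorant, the choice $v=0$ in (7) gives
$$c_0\|Qu_n\|^2+\|Pu_n\|^2/(\mu t_n)\le C(1+\|u_n\|).$$
Thus $\|u_n\|=O(t_n)$ and $\|Qu_n\|=O(\sqrt{t_n})$. So $(g_n)$ is bounded and $(u_n/t_n)$ is relatively compact, with limit points in $N$. Suppose that $u_n/t_n\to w$ along a subsequence. Then $(g_n)_N\to\zeta:=(y-w)/\mu$.

By (5) and (7), $(\zeta,\varphi)\le\sigma(\varphi)$ for all $\varphi\in N$. For $v\in\operatorname{Dom}\Phi$, (7) and $a(u_n-v,u_n-v)\ge0$ give
$$\langle g_n,u_n-v\rangle\ge a(v,u_n-v)+\Phi(u_n)-\Phi(v).$$
Dividing by $t_n$, we obtain in the limit $(\zeta,w)\ge a(v,w)+\Phi_\infty(w)$. Hence $(\zeta,w)\ge\sigma(w)$. Therefore $\zeta\in\partial\sigma(w)$, which proves (8).

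We use the degree of [6] for fields $I-\mathcal F$, where $\mathcal F$ is upper semicontinuous with nonempty compact convex values and relatively compact range. It is homotopy invariant and extends the Leray–Schauder degree, and a nonzero degree yields a fixed point. Let $\mathcal B\supset\mathcal K$ be an open ball of $V^*$. On $\overline U\times\overline{\mathcal B}$ define
$$\mathcal F_\theta(y,\xi)=\{y-\theta X_{t_n}(y,\xi)-(1-\theta)T(y)\}\times\mathcal S(u_{t_n}(y,\xi)).$$
By Lemma 1 this is a homotopy of such maps, and all its fixed points have $\xi\in\mathcal K$.

For large $n$, no fixed point has $y\in\partial U$. Otherwise we could extract convergent subsequences of $\theta_n,y_n,\xi_n$, and (8) and Lemma 3(iii) would contradict (6). Next, deform the second component of $\mathcal F_0$ linearly to $0$. No boundary fixed point appears, since $T\ne0$ on $\partial U$. Consequently
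$$\deg(I-\mathcal F_1,U\times\mathcal B,0)=\deg(T,U,0)\ne0,$$
and a fixed point of $\mathcal F_1$ gives a solution.

*Part 2. Level sets of the limit energy.*

Let $p\in\mathcal D$. By $(\mathcal A_2)$, we can choose the sequence (2) and a number $m>0$ so that
$$F=\bar J+\sigma-(p,\cdot)$$
satisfies $\min_{\partial G}F>m$. Call $w\ne0$ *critical* if $p\in\partial\sigma(w)+\Gamma(w)$. Since $(\zeta,w)=\sigma(w)$ for $\zeta\in\partial\sigma(w)$, Lemma 3(i) gives at every critical point
$$(p,w)\ge\sigma(w)+\{J^o\}_\infty(w).\tag{9}$$
By $(\mathcal A_1)$, all critical points lie in $\mathcal R$.

Let $s_\mu$ and $\bar J_\mu$ be the convolutions of $\sigma_\mu$ and $\bar J$ with an even nonnegative mollifier of radius $\mu^2$. Then $s_\mu$ is convex, $0\le s_\mu-\sigma_\mu\le\mu^3$ and $\|\nabla s_\mu-\nabla\sigma_\mu\|\le\mu$. As $\mu\to0$, the smooth functions $F_\mu=s_\mu+\bar J_\mu-(p,\cdot)$ satisfy
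$$F_\mu(0)\to0,\qquad\liminf\,\min_KF_\mu\ge\min_KF\quad\text{for compact }K\subset N.\tag{10}$$

Suppose that $0<b\le c<m$ and that $F$ takes no value in $[b,c]$ at a critical point. We claim that, for small $\mu$,
$$0\notin\theta(\Lambda_\mu(y)-p)+(1-\theta)\nabla F_\mu(y)\quad\text{if }y\in\overline G,\ F_\mu(y)\in[b,c],\ \theta\in[0,1].\tag{11}$$
If not, there are $\mu\to0$, $y_\mu\to w$, $\theta_\mu\in[0,1]$ and $\eta_\mu\in\Gamma(\pi_\mu y_\mu)$, with $F_\mu(y_\mu)\in[b,c]$, such that $\zeta_\mu=\nabla\sigma_\mu(y_\mu)$ satisfies
$$\zeta_\mu+\theta_\mu\eta_\mu+(1-\theta_\mu)\nabla\bar J_\mu(y_\mu)=p+O(\mu).$$
Thus $\zeta_\mu$ is bounded and $\pi_\mu y_\mu\to w$. Along a subsequence, $\zeta_\mu\to\zeta\in\partial\sigma(w)$. Limit points of $\nabla\bar J_\mu(y_\mu)$ belong to $\partial\bar J(w)$, so $p-\zeta\in\Gamma(w)$ by Lemma 3(ii). Moreover,
$$\sigma_\mu(y_\mu)=(\zeta_\mu,\pi_\mu y_\mu)+\tfrac\mu2\|\zeta_\mu\|^2\to(\zeta,w)=\sigma(w).$$
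Hence $F(w)\in[b,c]$. In particular $w\ne0$, so $w$ is critical, a contradiction.

By (10) and (11), for small $\mu$ the set
$$M=\{y\in\overline G:F_\mu(y)\le c\}$$
is a compact smooth $d$-manifold with boundary. It lies in $G$ and contains $0$, and $\nabla F_\mu$ is an outward normal field on $\partial M$.

*Part 3. If there is no critical point, then $p$ is good.*

The minimum of $F$ on $\overline G$ is attained in $G$. A nonzero minimizer would be critical, by Fermat's rule and Lemma 3(ii). Hence $F>0$ on $\overline G\setminus\{0\}$.

Fix $c\in(0,m)$. Choose an open ball $B$ centred at $0$, with $\overline B\subset G$, such that $|\bar J_\mu-(p,\cdot)|\le c/4$ on $B$ for small $\mu$. Choose $0<b<\min\{c/4,\min_{\overline G\setminus B}F\}$. By (10), for small $\mu$,
$$\{y\in\overline G:F_\mu(y)\le b\}\subset\{y\in B:s_\mu(y)\le c/2\}\subset M .$$
By (11) with $\theta=0$, the flow of $-\nabla F_\mu$ deforms $M$ into the first set. The second set is convex, so $M$ is contractible. The Poincaré–Hopf theorem now gives $\deg(\nabla F_\mu,\operatorname{int}M,0)=1$, and $p$ is good by (11).

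Under the assumption of (i), Lemma 3(i) gives $(\mathcal A_2)$ with $G$ the unit ball, and (9) excludes critical points. This proves (i).

*Part 4. Proof of (ii).*

We first show that the values of $F$ at critical points form a null set. If $d=1$, then $F$ is $C^1$ near each critical point $w$ and $F'(w)=0$, so Sard's theorem applies.

Let $d=2$, and let $B\subset\mathcal R$ be a closed disc containing a critical point. By Lemma 2(i), for large $\kappa$ the function $h$ equal to $F+\frac\kappa2\|\cdot\|^2$ on $B$ and to $+\infty$ elsewhere is strongly convex. Its conjugate $h^*$ therefore has a Lipschitz gradient, and so does
$$F^\sharp(q)=\frac{\|q\|^2}{2\kappa}-h^*(q).$$
If $w\in B$ is critical, then $\kappa w\in\partial h(w)$. Hence $\nabla F^\sharp(\kappa w)=0$ and $F^\sharp(\kappa w)=F(w)$. By a theorem of Bates [4], the critical values of a $C^{1,1}$ function on $\mathbb R^2$ form a null set. Countably many discs cover $\mathcal R$, so the assertion follows.

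We may thus apply Part 2 with some $b=c\in(0,m)$. If $d=1$, let $U$ be the interior of a component of $M$. If $d=2$, let $U$ be the region enclosed by the outer boundary curve of a component of $M$. Then $\overline U$ is an interval or a topological disc, $\partial U\subset\partial M$, and $\nabla F_\mu$ points out of $U$. So $\deg(\nabla F_\mu,U,0)=1$, and $p$ is good by (11).

*Part 5. Proof of (iii).*

Let $\mathcal E$ be the set of points of $\mathcal D$ that are not good. It is relatively closed, and it is empty if $d\le2$. Let $d\ge3$. We can cover $\mathcal D$ by countably many open sets, on each of which a single set $G$ and a single sequence (2) serve in Part 2. Fix one of these open sets.

On the open set $\pi_1^{-1}(\mathcal R)$, the map $\Lambda_1$ is single-valued and locally Lipschitz. By Rademacher's theorem and the area formula, for almost every $p$ it has an invertible derivative at every preimage of $p$ in this set. Consider such a $p$.

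If there is no critical point, then $p$ is good by Part 3. If $w$ is critical, put $y_0=w+p-\nabla\bar J(w)$. Then $\pi_1y_0=w\in\mathcal R$ and $\Lambda_1(y_0)=p$. The map $T=\Lambda_1-p$ has degree $\pm1$ on a small ball $U$ around $y_0$, and (6) holds with $\mu=1$. So $p$ is good in this case too. □

The hypotheses can be checked from the mean slopes
$$\alpha_+=\liminf_{s\to+\infty}\frac{j(s)}s\ge\beta_+,\qquad\alpha_-=\limsup_{s\to-\infty}\frac{j(s)}s\le\beta_- .$$

**Corollary 1.** *Let $(\mathcal H_1)$–$(\mathcal H_4)$ hold. Suppose that*
$$\int_\Omega(\alpha_+w^+-\alpha_-w^-)+\sigma(w)>\langle f,w\rangle,\qquad\forall w\in\mathcal R,$$
*and that the same inequality, with $\beta_\pm$ in place of $\alpha_\pm$, holds for the other nonzero $w\in N$. Then $(\mathcal P)$ has a solution if $d\le2$ or if $f_N\notin\mathcal E$.*

**Proof.** Condition $(\mathcal A_1)$ follows from (3). The displayed inequality holds on the whole unit sphere of $N$, with a uniform margin by lower semicontinuity. For every $\varepsilon>0$ we have $j(s)\ge\alpha_+s^+-\alpha_-s^--\varepsilon|s|-C_\varepsilon$. This gives $(\mathcal A_2)$. □

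**Remark 2.** Theorem 1 applies in cases where the radial test fails on the boundary of every bounded neighbourhood of $0$. Let
$$\Omega=\{re^{i\vartheta}:0<\vartheta<\pi,\ 0<r^3-e^{6\vartheta}<3\varepsilon\},\qquad V=H^1(\Omega),\qquad\Phi=0.$$
Let $a$ be any form satisfying $(\mathcal H_1)$ for which $N=\operatorname{Ker}A^*$ is the plane of linear functions. Then $\sigma=0$. For $w(x)=\varrho(x_1\cos\theta+x_2\sin\theta)$ with $\varrho>0$, polar coordinates give
$$\int_\Omega|w|=2\varepsilon\varrho,\qquad\int_\Omega|w|^{1+i}=\varepsilon\varrho^{1+i}\big(\gamma e^{2i\theta}+O(\varepsilon)\big).$$
Here $\gamma=\int_{-\pi/2}^{\pi/2}(\cos\vartheta)^{1+i}\cos2\vartheta\,d\vartheta$, which is nonzero by Cauchy's beta integral.

Take $j(s)=|s|(\alpha+\cos\log|s|)$ with $|\gamma|<2\alpha<\sqrt2|\gamma|$, and $\varepsilon$ small. Then $J(w)\ge c\varrho$ with $c>0$. By Theorem 1(ii), $(\mathcal P)$ is solvable for every $f$ with $f_N$ small.

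However, $\int_\Omega j'(w)w\le-c'\varrho$, with $c'>0$, on the spirals where $(1+i)\gamma\varrho^ie^{2i\theta}$ is real and negative. So $\{J^o\}_\infty<0$ on $N\setminus\{0\}$, and (1) holds for no load at all. For small $f_N$, the inequality $a(u,u)-\int_\Omega j^o(u,-u)\ge\langle f,u\rangle$ fails along these spirals, which join $0$ to infinity.

## 4. Limits of the sufficient conditions

We first show that Theorem 1(ii) is false for $d=3$. The use of nested tori comes from the bounded flow without rest points of Jones and Yorke [10]. The additional work is to realize this geometry by a scalar law $j$, a convex $\Phi$ and a linear $A$.

**Theorem 2.** *There are a smooth bounded open set $\Omega\subset\mathbb R^3$, with two components, and data satisfying $(\mathcal H_1)$–$(\mathcal H_4)$ on $V=H^1(\Omega)$, such that $d=3$, $\mathcal R=N\setminus\{0\}$ and $0\in\mathcal D$, but $(\mathcal P)$ has no solution for $f=0$. In this example the energy $\frac12a(u,u)+J(u)+\Phi(u)$ is coercive.*

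**Proof.** *Part 1. A coercive function whose critical points can be removed.*

Let $\delta(w)$ be the distance from $w\in\mathbb R^3$ to a circle of radius $4$ through $0$. Let $\chi$ be a smooth nondecreasing function of $\delta$, equal to $0$ for $\delta\le1$ and to $1$ for $\delta\ge3$. The shell $\Sigma=\{1\le\delta\le3\}$ lies in $\{1\le|w|\le11\}$. With $\lambda=12$, put
$$F(w)=\sum_{k\ge0}\lambda^k\chi(\lambda^{-k}w),\qquad F_0(w)=\sum_{k\in\mathbb Z}\lambda^k\chi(\lambda^{-k}w).$$
Then $F$ is smooth, and $F_0$ is smooth and positive away from $0$. Also $F_0(\lambda w)=\lambda F_0(w)$, and $F_0-F$ is constant for $|w|\ge1$. Hence $F(w)\ge c|w|-C$ with $c>0$.

On each shell $\lambda^k\Sigma$, $k\ge0$, consider the unit field $(\nabla\delta)(\lambda^{-k}w)$. The closures of the complementary regions are compact connected $3$-manifolds bounded by tori. On each torus the field is the Gauss map, which has degree zero. By Hopf's extension theorem [13], a map of degree zero from the boundary of such a manifold to $S^2$ extends to the manifold.

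We thus obtain a continuous unit field on $\mathbb R^3$. Smooth it, and multiply it by a smooth positive function that decays sufficiently fast. The result is a nowhere vanishing field $Y$ of Schwartz class with $Y\cdot\nabla F\ge0$. In particular,
$$\nabla F(w)+2Y(w)\ne0,\qquad\forall w\in\mathbb R^3.\tag{12}$$

*Part 2. Representation of $F_0$ by a scalar law.*

The Radon inversion formula in $\mathbb R^3$ [14] gives
$$\chi(w)-1=\int_{S^2}b(w\cdot\omega,\omega)\,d\omega,$$
where $b\in C_c^\infty(\mathbb R\times S^2)$ and $b(-s,-\omega)=b(s,\omega)$. For $s>0$ let
$$H(s,\omega)=2\sum_{k\in\mathbb Z}\lambda^{-k}s\,b_{ss}(\lambda^{-k}s,\omega).$$
The series converges absolutely and boundedly, $H$ is smooth, and $H(\lambda s,\omega)=H(s,\omega)$. For $\theta\in S^2$ and $t>0$,
$$\frac{d^2}{dt^2}F_0(t\theta)=\frac1t\int_{\theta\cdot\omega>0}(\theta\cdot\omega)\,H(t\theta\cdot\omega,\omega)\,d\omega.\tag{13}$$

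Define a Lipschitz function $j_0$ by $j_0=0$ on $(-\infty,0]$ and $j_0'(s)=\lfloor\log_\lambda s\rfloor-\log_\lambda s$ for $s>0$. Then $j_0(\lambda s)=\lambda j_0(s)$. Fix $C_1>\sup|H|$, let $S=\{1\le|y|\le\lambda\}$, and put
$$\rho(r\omega)=r^{-4}\big(C_1+H(1/r,\omega)\big),\qquad J_0(w)=\int_Sj_0(w\cdot y)\rho(y)\,dy .$$
In polar coordinates,
$$\frac d{dt}J_0(t\theta)=\int_{\theta\cdot\omega>0}(\theta\cdot\omega)\,I(t\theta\cdot\omega,\omega)\,d\omega,\qquad I(s,\omega)=\int_1^\lambda j_0'(sr)\big(C_1+H(1/r,\omega)\big)\frac{dr}r .$$
As a function of $\log s$, $j_0'$ is periodic, with slope $-1/\log\lambda$ and one unit jump per period. Therefore $s\,\partial_sI=H(s,\omega)-\overline H(\omega)$, where $\overline H$ is the mean of $H$ over a period in $\log s$.

Comparing with (13), we see that $\phi=F_0-J_0$ satisfies $\frac{d^2}{dt^2}\phi(t\theta)=e(\theta)/t$ for some function $e$. Since $\phi(\lambda w)=\lambda\phi(w)$, the first derivative takes the same value at $t=1$ and at $t=\lambda$. So $e=0$. Thus $\phi$ is affine on each ray, and the scaling relation makes it positively homogeneous of degree one.

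The map
$$r\omega\mapsto\Big(1+3\int_1^r\rho(s\omega)s^2ds\Big)^{1/3}\omega$$
is a diffeomorphism from $S$ onto the closure of a smooth domain $\Omega_1$. Its inverse $y(x)$ carries Lebesgue measure to $\rho\,dy$. Let $\Omega_2$ be a ball at positive distance from $\Omega_1$, and let $\Omega=\Omega_1\cup\Omega_2$.

We identify $w\in\mathbb R^3$ with the function equal to $w\cdot y(x)$ on $\Omega_1$ and to $0$ on $\Omega_2$. These functions will form $N$. Since $|\nabla(w\cdot y)|\ge c|w|$ on $\Omega_1$, every $w\ne0$ is regular. By the proof of Lemma 2, $J_0$ and hence $\phi$ are $C^{1,1}_{\rm loc}$ away from $0$.

*Part 3. Convexity estimates.*

Let $j_1$ be $j_0$ multiplied by a smooth function equal to $0$ for $s\le1/2$ and to $1$ for $s\ge1$. Let $\psi(s)=\int_0^s\arctan\tau\,d\tau$. Define $J_1$ and $\Psi$ like $J_0$, with $j_1$ and $\psi$ in place of $j_0$. The function $J_1$ vanishes near $0$, so Lemma 2 shows that it is $C^{1,1}_{\rm loc}$ on $\mathbb R^3$.

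Let $\hat\rho(s,\theta)$ be the integral of $\rho$ over $S\cap\{y\cdot\theta=s\}$. It is smooth for $|s|<1$, and
$$(J_1-J_0)(r\theta)=\frac1r\int_0^1(j_1-j_0)(s)\,\hat\rho(s/r,\theta)\,ds .$$
Hence $D^2(J_1-J_0)(w)=O(|w|^{-3})$ at infinity. Put
$$q_w(\ell)=\frac{|\ell|^2}{1+|w|^2}+\frac{|\ell^\perp|^2}{1+|w|},$$
where $\ell^\perp$ is the component of $\ell$ orthogonal to $w$. For large $|w|$ we have $F-J_1=\phi-(J_1-J_0)+\text{const}$. The homogeneity of $\phi$ therefore gives
$$|D^2(F-J_1)(w)[\ell,\ell]|\le Cq_w(\ell)\quad\text{for a.e. }w\in\mathbb R^3.\tag{14}$$
On the other hand,
$$D^2\Psi(w)[\ell,\ell]\ge c\int_S\frac{(\ell\cdot y)^2}{1+(w\cdot y)^2}\,dy\ge c'q_w(\ell).\tag{15}$$
For the first term of $q_w$, use $|w\cdot y|\le\lambda|w|$. For the second, note that the mixed term between $\ell^\perp$ and $\ell-\ell^\perp$ vanishes by symmetry, and then integrate over the slab $|w\cdot y|\le1$.

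*Part 4. The data.*

Let $h(w)=w/\sqrt{1+|w|^2}$ and $g=(Dh^T)^{-1}Y$. The field $g$ is of Schwartz class. So $z_0=(h,g):\mathbb R^3\to\mathbb R^6$ satisfies $|D^kz_0|\le C(1+|w|)^{-k}$ for $k\le2$. Fix $R>\sup|z_0|$. With the skew map $B(z',z'')=(z'',-z')$ on $\mathbb R^3\times\mathbb R^3$, define
$$E(w,z)=F(w)+\tfrac12|z-z_0(w)|^2-Bz_0(w)\cdot z+g(w)\cdot h(w).$$
Direct differentiation gives
$$\nabla_zE+Bz=(I+B)(z-z_0(w)),\qquad(\nabla_wE)(w,z_0(w))=\nabla F(w)+2Y(w).\tag{16}$$
For $|z|\le R$, the Hessian of $E-F-\frac14|z|^2$ in a direction $(\ell,\ell')$ is at least
$$\tfrac12|\ell'|^2-\frac{C|\ell||\ell'|}{1+|w|}-\frac{C|\ell|^2}{1+|w|^2}\ge-C'q_w(\ell).\tag{17}$$

Choose linearly independent $\zeta_1,\dots,\zeta_6\in C_c^\infty(\Omega_2)$ such that $|z\cdot\zeta|\le1/2$ whenever $|z|\le R$. Write each $u\in V$ as $u=w_u+z_u\cdot\zeta+u^\perp$, with $u^\perp$ orthogonal to $N$ and to the $\zeta_i$. Set
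$$a(u,v)=\tfrac12z_u\cdot z_v+Bz_u\cdot z_v+(u^\perp,v^\perp),\qquad j=j_1-K\psi,$$
where $K>0$. Then $\operatorname{Ker}(A+A^*)=N$, and $(\mathcal H_1)$, $(\mathcal H_2)$ and $(\mathcal H_4)$ hold.

On the closed convex set $W=\{u^\perp=0,\ |z_u|\le R\}$, let
$$\Phi(u)=E(w_u,z_u)-E(0,0)-\tfrac14|z_u|^2-J(u),$$
and let $\Phi=+\infty$ elsewhere. On $W$ we have
$$-J(u)=-J_1(w_u)+K\Psi(w_u)+K\int_{\Omega_2}\psi(z_u\cdot\zeta).$$
By (14), (15) and (17), $\Phi$ is convex for large $K$. It is continuous on $W$ and vanishes at $0$, so $(\mathcal H_3)$ holds.

The energy equals $E-E(0,0)$ on $W$, so it is coercive. For $w\in N$,
$$\frac{J(tw)}t+\sigma(w)\ge\frac{J(tw)+\Phi(tw)}t\ge c|w|-\frac Ct .$$
Thus $(\mathcal A_2)$ holds for $p=0$. Condition $(\mathcal A_1)$ is vacuous, so $0\in\mathcal D$.

Suppose that $u=w+z\cdot\zeta\in W$ solves $(\mathcal P)$ with $f=0$. The law $j$ is $C^1$ outside $\{\lambda^k:k\ge0\}$, and $u$ takes these values only on a null set. So $\int_\Omega j^o(u,\cdot)$ is the directional derivative of $J$ at $u$. Letting $v$ tend to $u$ along segments in $W$, we obtain
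$$\nabla_wE\cdot(\tilde w-w)+(\nabla_zE+Bz)\cdot(\tilde z-z)\ge0,\qquad\forall\tilde w\in\mathbb R^3,\ |\tilde z|\le R.$$
Hence $\nabla_wE(w,z)=0$. The choice $\tilde z=z_0(w)$ and (16) give $z=z_0(w)$. Then (16) contradicts (12). □

Finally, without $(\mathcal A_1)$ even the almost everywhere statement fails. The following example is a variant of the damped pendulum of [19].

Let $\Omega=(0,1)$, $V=\{u\in H^1(\Omega):u(0)=u(1)\}$, $\Phi=0$ and
$$a(u,v)=\int_0^1(\varepsilon^2u'v'+2\varepsilon u'v).$$
Let $j$ be smooth, with $j(0)=0$, $j'\le\sin$ on $\mathbb R$, $j'=\sin$ on $[0,\infty)$ and $j'=-2$ on $(-\infty,-1]$. Here $N$ consists of the constants, $\mathcal R=\emptyset$ and $\sigma=0$. Condition $(\mathcal A_1)$ reads $-2<\langle f,1\rangle<-1$, while $(\mathcal A_2)$ reads $-2<\langle f,1\rangle<0$.

**Proposition 2.** *For every $m\in(-1,0)$ there are $\varepsilon>0$ and a smooth periodic $f_0$, with $\int_0^1f_0<m$, such that this problem has no solution for $f=f_0+c$, whatever the constant $c\ge0$.*

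**Proof.** Choose a smooth $U$ with $U(x+1)=U(x)+2\pi$ and $\int_0^1\sin U<m$. Put $f_0=-\varepsilon^2U''+2\varepsilon U'+\sin U$. Its mean is $4\pi\varepsilon+\int_0^1\sin U$, which is less than $m$ for small $\varepsilon$.

A solution $u$ extends to a smooth periodic function, and $y=U-u$ satisfies
$$-\varepsilon^2y''+2\varepsilon y'\le\sin u-\sin U\le|y| .$$
Since $y(x)-2\pi x$ is bounded, $y$ has a last zero $x_0$ and is positive beyond it. The inequality says that $e^{-x/\varepsilon}y$ is convex on $[x_0,\infty)$. But this function vanishes at $x_0$, is positive afterwards and tends to $0$, which is impossible. □

**Remark 3.** We do not know whether, for $d\ge2$, the integral bound in Definition 1 can be weakened to $\nabla v\ne0$ a.e. for all $v\in N$ near $w$.

## References

1. S. Ahmad, A. C. Lazer and J. L. Paul, *Elementary critical point theory and perturbations of elliptic boundary value problems at resonance*, Indiana Univ. Math. J. **25**, 933–944, 1976.
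2. H. Attouch, Z. Chbani and A. Moudafi, *Recession operators and solvability of variational problems*, preprint, Université de Montpellier, 1993.
3. C. Baiocchi, G. Buttazzo, F. Gastaldi and F. Tomarelli, *General existence theorems for unilateral problems in continuum mechanics*, Arch. Rational Mech. Anal. **100**, 1988.
4. S. M. Bates, *Toward a precise smoothness hypothesis in Sard's theorem*, Proc. Amer. Math. Soc. **117**, 279–283, 1993.
5. H. Brézis and A. Haraux, *Image d'une somme d'opérateurs monotones et applications*, Israel J. Math. **23**, 165–186, 1976.
6. A. Cellina and A. Lasota, *A new approach to the definition of topological degree for multi-valued mappings*, Atti Accad. Naz. Lincei Rend. **47**, 434–440, 1969.
7. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.
8. E. N. Dancer, *On the use of asymptotics in nonlinear boundary value problems*, Ann. Mat. Pura Appl. **131**, 167–185, 1982.
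9. P. Drábek and M. Langerová, *Landesman–Lazer condition revisited: the influence of vanishing and oscillating nonlinearities*, arXiv:1504.06132, 2015.
10. G. S. Jones and J. A. Yorke, *The existence and nonexistence of critical points in bounded flows*, J. Differential Equations **6**, 238–246, 1969.
11. D. Goeleven, D. Motreanu and P. D. Panagiotopoulos, *Semicoercive variational-hemivariational inequalities*, Appl. Anal. **65**, 1997.
12. D. Goeleven and M. Théra, *Semicoercive variational hemivariational inequalities*, J. Global Optim. **6**, 367–381, 1995.
13. V. Guillemin and A. Pollack, *Differential Topology*, Prentice-Hall, 1974.
14. S. Helgason, *The Radon Transform*, 2nd ed., Birkhäuser, 1999.
15. Z. Liu, *Elliptic variational hemivariational inequalities*, Appl. Math. Lett. **16**, 871–876, 2003.
16. M. Marcus and V. J. Mizel, *Absolute continuity on tracks and mappings of Sobolev spaces*, Arch. Rational Mech. Anal. **45**, 294–320, 1972.
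17. Z. Naniewicz, *Semicoercive variational-hemivariational inequalities with unilateral growth conditions*, J. Global Optim. **17**, 317–337, 2000.
18. Z. Naniewicz, *Pseudomonotone semicoercive variational-hemivariational inequalities with unilateral growth condition*, Control Cybernet. **32**, no. 2, 2003.
19. R. Ortega, *A counterexample for the damped pendulum equation*, Acad. Roy. Belg. Bull. Cl. Sci. **73**, 405–409, 1987.
20. N. Ovcharova and J. Gwinner, *Semicoercive variational inequalities: from existence to numerical solution of nonmonotone contact problems*, arXiv:1511.03033, 2015.
21. S. Solimini, *On the solvability of some elliptic partial differential equations with the linear part at resonance*, J. Math. Anal. Appl. **117**, 138–152, 1986.
22. P. Tomiczek, *A generalization of the Landesman–Lazer condition*, Electron. J. Differential Equations, no. 04, 1–11, 2001.
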